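# The Price of Nonnegative Weights in Synthetic Difference In Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the error bounds for the Synthetic Difference In Differences (SDID) estimator can be improved by a better choice of weights. We study Gaussian panels with $n$ control units, $n$ pre-treatment periods and a bounded signal of rank $r$, in which diffuse nonnegative weights balance the signal exactly. Call a weighting rule blind if its unit weights ignore the post-treatment outcomes and its time weights ignore the treated units. With one treated cell, the best worst-case root mean squared error among all blind convex weights is $\min(\sqrt{r/n},\,n^{-1/4})$, up to a factor $\log n$. The minimax rate is $\min(r^{1/4}/\sqrt n,\,n^{-1/3})$, and SDID attains it with blind weights once the time weights may be negative. Thus nonnegativity can cost a power of $n$ even when the true weights are strictly positive. We determine, to within a factor $\log n$, the best rate for every bound on the $\ell_1$ norms of the weights. With multiple treated cells, fewer in order than $n$, we give a necessary and sufficient condition for blind penalized weights to support oracle inference.

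## 1 Introduction

Synthetic Control (SC) methods [Abadie, Diamond, and Hainmueller, 2010] compare a treated unit with a weighted average of controls. Two of the advantages usually claimed for them are that the weights are convex, and that they can be chosen without seeing post-treatment outcomes [Abadie, 2021]. The SDID estimator of Arkhangelsky, Athey, Hirshberg, Imbens, and Wager [2019], henceforth AAHIW, extends both features to the time dimension. Its unit and time weights lie in the simplex, and each set is computed without the outcomes to which it is later applied. We call the second property *blindness*. In this paper we show that the two features together have a cost that no choice of weights can remove.

Start with a single treated cell. Let $Y$ be the $n\times n$ block of pre-treatment control outcomes, $x$ the treated unit's history, and $y$ the post-treatment control outcomes. SDID imputes the expected untreated outcome $\theta$ in the treated cell by

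$$\hat\theta=x'\hat\lambda+\hat\omega'y-\hat\omega'Y\hat\lambda. \tag{1.1}$$

Suppose the signal has rank $r$ and is exactly balanced by convex weights of Euclidean norm $O(n^{-1/2})$. Theorem 3 of AAHIW then bounds the error of penalized SC weights by $\sqrt{\max(r,\log n)/n}$. One might hope to improve the dependence on $r$ with another penalty, with kernel weights, or by coordinating the two sets of weights. One might also expect convexity to be harmless, because the true weights are convex.

Both expectations turn out to be wrong. The table gives the best worst-case root mean squared error for bounded, exactly balanced signals in independent Gaussian noise. The middle column is sharp to within a factor $\log n$, and the last is sharp to within constants.

| Restriction on the control signal | Blind convex weights | Any estimator |
|---|---|---|
| rank at most $r\le\sqrt n$ | $r^{1/2}n^{-1/2}$ | $r^{1/4}n^{-1/2}$ |
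| $j$-th singular value at most $nj^{-a}$, $a\ge 1/2$ | $n^{-a/(2a+1)}$ | $n^{-2a/(4a+1)}$ |
| none beyond boundedness | $n^{-1/4}$ | $n^{-1/3}$ |

Our main result is the lower bound in the middle column. It covers every blind convex rule, however nonlinear, concentrated or randomized. The last column is attained within the family (1.1), with convex unit weights and signed time weights. It is also attained by convex weights that are not blind. So any two of convexity, blindness and rate optimality can be had, but in general not all three.

Section 3.2 of AAHIW observes that SDID is the augmented SC estimator of Ben-Michael, Feller, and Rothstein [2021] with the slopes of a linear outcome model confined to the simplex. Our results show that this restriction changes the attainable rate. Earlier arguments for negative weights, including Doudchenko and Imbens [2016] and the extrapolation penalty of Arbour et al. [2026], center on imbalance that convex weights cannot remove. In our hardest panels there is no such imbalance, and every true weight is at least $1/(2n)$. Arkhangelsky et al. [2021] and Hirshberg [2021] give refined upper bounds for least squares weights, but no lower bound over weighting rules.

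The closest lower bounds concern unrestricted estimators. Zhu [2019] shows that a missing entry cannot be estimated consistently when factors may be weak and no balance condition is imposed. Yan and Wainwright [2024] and Bordino, Berrett, and Klopp [2026] prove local minimax results when all factors are well above the noise level. The fourth root in our rate is familiar from bilinear functionals [Robins et al., 2009]. In that literature, Newey and Robins [2018] and McGrath and Mukherjee [2022] show the value of undersmoothing two nuisance estimates fitted on separate samples, and the latter show that it can be necessary for particular estimators. Our upper bound borrows this idea, together with the spectral truncation of Amjad, Shah, and Shen [2018]. What is new is that the simplex prevents the required undersmoothing, whatever algorithm produces the weights.

## 2 Balanced Panels and Weighting Rules

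There are $n$ control units and $n$ pre-treatment periods, and $N_1$ further units are treated in $T_1$ further periods. We take $N_1\le T_1\le n$, since transposition covers the other ordering. The vectors $x$ and $y$ now denote averages over the treated units and over the post-treatment periods. Write $\nu=N_1^{-1/2}$ and $\kappa=T_1^{-1/2}$.

**Assumption 1.** *There are a deterministic matrix $L$ and deterministic vectors $\omega,\lambda$ such that*

$$Y=L+E,\qquad x=L'\omega+\nu\xi,\qquad y=L\lambda+\kappa\eta,\qquad \theta=\omega'L\lambda,$$

*where all entries of $E$, $\xi$ and $\eta$ are independent standard normal.*

Fix a nonincreasing sequence $\mu_1,\dots,\mu_n\ge0$, and write $s_j(\cdot)$ for the $j$-th singular value.

**Assumption 2.** *We have $\max_{it}|L_{it}|\le1$ and $s_j(L)\le n\mu_j$ for all $j$. Both $\omega$ and $\lambda$ belong to*

$$\Omega=\Big\{w\in\mathbb R^n:\ w\ge0,\ \textstyle\sum_iw_i=1,\ \|w\|_2\le2/\sqrt n\Big\}.$$

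Under these assumptions all three imbalance terms in Theorem 3 of AAHIW vanish. Boundedness implies $s_j(L)\le nj^{-1/2}$, so we take $\mu_j\le j^{-1/2}$ without loss. We also take $\mu_1\ge n^{-1/2}$. The *rank-$r$ class* is the case $\mu_j=j^{-1/2}1\{j\le r\}$, and $r=n$ imposes only boundedness.

An estimator is a function of $(Y,x,y,\zeta)$, where $\zeta$ is an independent random seed. Its risk $\mathcal R(\hat\theta)$ is the supremum of $\{\mathbb E(\hat\theta-\theta)^2\}^{1/2}$ over all panels satisfying Assumptions 1 and 2.

### 2.1 Blind Weights

Weights are **blind** if $\hat\omega$ is a function of $(Y,x,\zeta)$ and $\hat\lambda$ is a function of $(Y,y,\zeta)$. This is the restriction that AAHIW describe when introducing their Assumption 3. They have **budget** $K\ge1$ if $\|\hat\omega\|_1\le K$ and $\|\hat\lambda\|_1\le K$. Weights that sum to one have budget $K$ exactly when each set has total negative mass at most $(K-1)/2$.

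The SC, penalized, intercept, kernel and nearest neighbor weights of AAHIW are blind with budget one. So are the weights of Arkhangelsky et al. [2021], and the uniform weights of Difference In Differences. Our lower bounds do not require the weights to sum to one, so they also cover the SC estimator, which has $\hat\lambda=0$.

### 2.2 Weights with Limited Extrapolation

Fix $K\in[1,\infty]$. Let $\hat\omega$ be any blind unit weights with values in $\Omega$, for example the penalized SC weights.

Let $\bar Y$ be $Y$ with its row and column means removed, and let $D(h)$ count the singular values of $\bar Y$ above $4h\sqrt n$. Set

$$\hat h=\min\Big\{h\ge1:\ \kappa\sqrt{D(h)}\le\min(Kh,\,h^2/\nu)\Big\},\qquad B=\frac{\min(K-1,\ \hat h/\nu)}{\sqrt n}.$$

Let $\Pi_1$ and $\Pi_2$ project onto the top $D(\hat h)$ left and right singular vectors of $\bar Y$. Choose

$$\hat\lambda\in\arg\min\Big\{\|\Pi_1(y-Yv)\|_2:\ v=v_0+u,\ v_0\in\Omega,\ u=\Pi_2u,\ \|u\|_2\le B\Big\}, \tag{2.1}$$

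and write $\hat\theta_K$ for the resulting estimator (1.1). The time weights are convex weights plus a bounded correction along the leading principal components. They use the noise variance, but neither the rank nor the sequence $\mu$.

## 3 Convexity as Forced Shrinkage

This section gives intuition only. Take one treated cell and $L=b\,UV'$, with $d$ factors whose loadings are of unit order. Put $\alpha=U'\omega$ and $\beta=V'\lambda$, and define $\hat\alpha,\hat\beta$ from the estimated weights in the same way. Then $\theta=b\,\alpha'\beta$ and

$$\hat\theta-\theta=-b(\hat\alpha-\alpha)'(\hat\beta-\beta)+\nu\,\xi'\hat\lambda+\kappa\,\hat\omega'\eta-\hat\omega'E\hat\lambda. \tag{3.1}$$

The treated history reveals $\alpha$ up to a noise vector of length $\sqrt{d/n}/b$, and likewise for $\beta$. If $b\ll\sqrt{d/n}$, the noise is much longer than the signal. Unbiased estimates of $\alpha$ and $\beta$ are still useful, because two independent noise vectors are nearly orthogonal. They make the first term of order $\sqrt d/(nb)$, which is below $b$ as long as $b>d^{1/4}/\sqrt n$.

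Convex weights, however, confine $\hat\alpha$ and $\hat\beta$ to the convex hulls of the loadings. This forces them to shrink, and leaves a bias of order $b$.

The obstacle to a proof is the last term in (3.1). Both sets of weights see $Y$. They may concentrate on selected rows and columns and use $\hat\omega'E\hat\lambda$ to offset the bias. Concentration need not inflate the variance, since the last three terms may cancel. Lemma 4 below limits what such cancellation can achieve.

## 4 Formal Results

Throughout, $c$ and $C$ are positive universal constants, and $n$ exceeds a universal constant. Our rates are expressed through

$$\psi_K=\max_{1\le d\le n}\min\left\{\mu_d,\ \frac1{\sqrt n}\max\Big(1,\ \sqrt{\nu\kappa}\,d^{1/4},\ \frac{\kappa\sqrt d}{K}\Big)\right\}. \tag{4.1}$$

### 4.1 The Minimax Rate

**Theorem 1.** *Under Assumptions 1 and 2, for every $K\in[1,\infty]$, the weights of Section 2.2 are blind, sum to one and have budget $K$. Moreover $\mathcal R(\hat\theta_K)\le C\psi_K$.*

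**Theorem 2.** *Under Assumptions 1 and 2 with $N_1=T_1=1$, every estimator satisfies $\mathbb P(|\hat\theta-\theta|\ge c\psi_\infty)\ge c$ for some panel. In particular the minimax risk is of order $\psi_\infty$.*

### 4.2 The Price of Convexity

**Theorem 3.** *Under Assumptions 1 and 2 with $N_1=T_1=1$, let $\hat\theta$ be given by (1.1) with blind weights, and let $K\ge1$.*

*(a) If the weights have budget $K$, then $\mathcal R(\hat\theta)\ge c\,\psi_K/\log n$.*

*(b) If $\|\hat\omega\|_2,\|\hat\lambda\|_2\le K/\sqrt n$, then $\mathcal R(\hat\theta)\ge c\,\psi_K$. In this case also $\mathbb P(|\hat\theta-\theta|\ge c\psi_K)\ge cK^{-8}$ for some panel.*

The table in the introduction consists of the values of $\psi_1$ and $\psi_\infty$. In the rank-$r$ class,

$$\psi_K\asymp\max\left\{\min\Big(\frac{r^{1/4}}{\sqrt n},\ n^{-1/3}\Big),\ \min\Big(\frac{\sqrt{r/n}}{K},\ \frac{n^{-1/4}}{\sqrt K}\Big)\right\}.$$

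Part (b) therefore shows that, for $\log n\le r\le\sqrt n$, the bound of AAHIW is sharp in probability for all blind weights that obey their norm constraint. Part (a) shows that dropping the penalty, or using any other blind convex rule, improves the risk by at most a factor of order $\log n$. To reach the minimax rate, a budget of $\min(r^{1/4},n^{1/6})$ is sufficient, and it is necessary up to logarithmic factors.

Part (a) rests on the following deterministic inequality. We write $\Pi_{\mathcal I}$ for the coordinate projection onto an index set $\mathcal I$, and $\|\cdot\|_*$ for the nuclear norm.

**Lemma 4.** *Let $P,Q,Y$ be $n\times n$ matrices, and let $G=P+Q-PYQ$. Suppose $P=\tilde PD_1$ and $Q=D_2\tilde Q$, where $D_1$ and $D_2$ are diagonal with entries in $[0,1]$, and equal one on index sets $\mathcal I$ and $\mathcal J$ respectively. Put*

$$z=\|D_1YD_2\|,\qquad\Gamma=\|G\|_F+\|\tilde P\Pi_{\mathcal I^c}\|_F+\|\Pi_{\mathcal J^c}\tilde Q\|_F.$$

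*Then $\|\Pi_{\mathcal J^c}PYQ\,\Pi_{\mathcal I^c}\|_*\le4z\Gamma^2$.*

In our application $P$ and $Q$ are the average derivatives of the two sets of weights, and $\mathcal I$ and $\mathcal J$ are the units and periods where these are large. The size of $P$ and $Q$ on those sets does not enter the bound. Only $G$ does, and $G$ is controlled by the variance of the estimator.

Blindness cannot be dropped from Theorem 3.

**Proposition 5.** *Under Assumptions 1 and 2, there are time weights with values in $\Omega$, depending on $(Y,x,y)$, for which (1.1) with uniform unit weights has risk at most $C\psi_\infty$.*

### 4.3 Inference with Multiple Exposed Units and Time Periods

The estimated treatment effect $\hat\tau$ is the average treated outcome minus $\hat\theta$. Hence $\hat\tau-\tau=\bar\varepsilon-(\hat\theta-\theta)$, where $\bar\varepsilon\sim\mathcal N(0,1/(N_1T_1))$ is independent of $\hat\theta$. We say that an estimator supports **oracle inference** if $\sqrt{N_1T_1}(\hat\theta-\theta)\to_p0$ uniformly over the class. This is the conclusion of Theorem 6 of AAHIW, and it makes $\hat\tau\pm1.96/\sqrt{N_1T_1}$ an asymptotic 95% confidence interval.

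**Theorem 6.** *Under Assumptions 1 and 2, consider the rank-$r$ class, with $r$ allowed to grow and $N_1T_1=o(n)$.*

*(a) The estimator $\hat\theta_\infty$ supports oracle inference for every $r$.*

*(b) Fix $A\ge2$. Some blind weights with $\|\hat\omega\|_2,\|\hat\lambda\|_2\le A/\sqrt n$ support oracle inference if and only if*

$$\min\big(rN_1,\ N_1^2T_1\big)=o(n).$$

*When this holds, the convex weights of $\hat\theta_1$ do.*

*(c) If $r=n$ and $N_1=T_1=m$, all blind weights with budget one have $\mathcal R(\hat\theta)\ge c\,n^{-1/4}m^{-3/8}/\log n$.*

Among other conditions, AAHIW require both $N_1\ll n/\text{approx-rank}$ and $N_1T_1^{1/2}\ll\sqrt n/\log n$. With independent errors, part (b) shows that either of the corresponding conditions suffices for suitable penalized weights, and that one of them is needed.

For an example, take $r=n$ and $m=n^\gamma$. Blind penalized weights can support oracle inference exactly when $\gamma<1/3$, while signed weights do so for all $\gamma<1/2$. For $2/5<\gamma<1/2$, every blind convex rule has a worst-case root mean squared error for $\tau$ that exceeds the oracle standard error by a power of $n$.

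The lower bounds also apply to blind weights that use the individual treated units and periods. One can take all treated rows of the signal equal, and likewise all post-treatment columns. Deviations from the averages are then independent noise and can be absorbed into $\zeta$.

## 5 Conclusion

Convex weights are often regarded as a free source of regularization when the treated unit lies inside the hull of the controls. With many factors they regularize too much. For blind weights the resulting loss cannot be repaired by tuning, but it can be repaired by a controlled amount of negative weight on the time periods.

Our results assume a square control block, exact balance, and independent Gaussian errors of known variance. Theorem 3(a) leaves a logarithmic gap, and it and Theorem 6(c) concern mean squared error rather than error in probability. We do not know whether unpenalized convex weights can support oracle inference for $1/3\le\gamma\le2/5$ in the last example.

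## References

A. Abadie. Using synthetic controls: Feasibility, data requirements, and methodological aspects. *Journal of Economic Literature*, 59(2), 2021.

A. Abadie, A. Diamond, and J. Hainmueller. Synthetic control methods for comparative case studies. *Journal of the American Statistical Association*, 105(490), 2010.

M. Amjad, D. Shah, and D. Shen. Robust synthetic control. *Journal of Machine Learning Research*, 19, 2018.

D. Arbour, H. Parikh, B. Niknam, E. Stuart, K. Rudolph, and A. Feller. Regularizing extrapolation in causal inference. *AISTATS*, 2026. arXiv:2509.17180.

D. Arkhangelsky, S. Athey, D. A. Hirshberg, G. W. Imbens, and S. Wager. Synthetic difference in differences. NBER Working Paper 25532, 2019. Revised version in *American Economic Review*, 111(12), 2021.

E. Ben-Michael, A. Feller, and J. Rothstein. The augmented synthetic control method. *Journal of the American Statistical Association*, 116(536), 2021.

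A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 8, 1946.

A. Bordino, T. B. Berrett, and O. Klopp. Estimation of linear functionals in multilayer panels under staggered adoption. arXiv:2607.06330, 2026.

L. D. Brown and M. G. Low. Information inequality bounds on the minimax risk. *Annals of Statistics*, 19(1), 1991.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

N. Doudchenko and G. W. Imbens. Balancing, regression, difference-in-differences and synthetic control methods: A synthesis. NBER Working Paper, 2016.

D. A. Hirshberg. Least squares with error in variables. arXiv:2104.08931, 2021.

S. McGrath and R. Mukherjee. Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857, 2022.

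W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

Y. Yan and M. J. Wainwright. Entrywise inference for missing panel data: A simple and instance-optimal approach. arXiv:2401.13665, 2024.

Y. Zhu. How well can we learn large factor models without assuming strong factors? arXiv:1910.10382, 2019.

## 6 Appendix

**Notation.** An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix. We use the following facts from Davidson and Szarek [2001]. A $p\times q$ standard Gaussian matrix with $p\ge q$ has expected norm at most $\sqrt p+\sqrt q$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt q+t$ of $\sqrt p$.

### 6.1 Proof of Theorem 1 and Proposition 5

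The weights (2.1) depend only on $(Y,y)$. The ranges of $\Pi_1$ and $\Pi_2$ are orthogonal to the constant vector. Hence $\hat\lambda$ sums to one, and $\|\hat\lambda\|_1\le1+\sqrt nB\le K$.

*The threshold.* Let $h=\sqrt n\,\psi_K\ge1$ and $d^*=\#\{j:\mu_j>\psi_K\}$. Evaluating (4.1) at $d^*$, if $d^*\ge1$, shows that $\kappa\sqrt{d^*}\le\min(Kh,h^2/\nu)$.

Put $h'=\max\{h,\|E\|/(3\sqrt n)\}$. For $j>d^*$ we have $s_j(\bar Y)\le n\mu_j+\|E\|\le4h'\sqrt n$, so $D(h')\le d^*$. Therefore $\hat h\le h'$, and $\|\hat h\|_{L_4}\le Ch$.

*The residual.* Write

$$t=4\hat h\sqrt n,\qquad \delta=\hat\lambda-\lambda,\qquad \tilde\eta=y-Y\lambda=\kappa\eta-E\lambda,\qquad e=\Pi_1(y-Y\hat\lambda).$$

Since $\delta$ sums to zero, $\Pi_1\bar Y\delta=\Pi_1\tilde\eta-e$. Let $H$ be the pseudoinverse of $\Pi_1\bar Y$, so that $\|H\|\le1/t$.

The point $\lambda+sH\tilde\eta$ is feasible in (2.1) for $s=\min(1,tB/\|\Pi_1\tilde\eta\|)$. Hence $\|e\|\le(\|\Pi_1\tilde\eta\|-tB)_+$. The definition of $\hat h$ gives $\kappa\sqrt{D(\hat h)}\le\hat h+tB$, so

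$$\|e\|\le\hat h+\|E\lambda\|+\kappa\Big(\|\Pi_1\eta\|-\sqrt{D(\hat h)}\Big)_+ .$$

The last term has bounded moments, by Gaussian concentration given $Y$. So do $\|E\lambda\|$ and $\|E'\omega\|$, because $\lambda,\omega\in\Omega$. Thus $\big\|\,\|e\|\,\big\|_{L_4}\le Ch$.

*The error.* Let $w=\hat\omega-\omega$, which sums to zero and has $\|w\|\le4/\sqrt n$. Expanding (1.1) gives

$$\hat\theta-\theta=-w'\bar Y\delta+\hat\omega'\tilde\eta+\nu\,\xi'\hat\lambda-\omega'E\delta. \tag{6.1}$$

Let $\delta_0=(I-\Pi_2)\delta$. This projection removes the correction $u$, so $\|\delta_0\|\le4/\sqrt n$ and $\|\bar Y\delta_0\|\le16\hat h$. We also have

$$\delta=H(\tilde\eta-e)+\delta_0,\qquad \bar Y\delta=\Pi_1\tilde\eta-e+\bar Y\delta_0.$$

Substituting into (6.1), with $f=\hat\omega-\Pi_1w-H'E'\omega$,

$$\hat\theta-\theta=f'(\kappa\eta-E\lambda)+(w+H'E'\omega)'e-w'\bar Y\delta_0-\omega'E\delta_0+\nu\,\xi'\hat\lambda.$$

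The vector $f$ is independent of $\eta$. Both $f$ and $w+H'E'\omega$ have norm at most $(6+\|E'\omega\|)/\sqrt n$. The vector $\hat\lambda$ is independent of $\xi$, and $\nu\|\hat\lambda\|\le(2+\hat h)/\sqrt n$. Each of the five terms therefore has $L_2$ norm at most $Ch/\sqrt n=C\psi_K$. This proves Theorem 1. ∎

For Proposition 5, let $F(v)$ be (1.1) with uniform unit weights and time weights $v$. Choose $\hat\lambda\in\Omega$ to minimize $|F(v)-\hat\theta_\infty|$. Since $\lambda\in\Omega$,

$$|F(\hat\lambda)-\theta|\le2|\hat\theta_\infty-\theta|+|F(\lambda)-\theta|.$$

By (6.1) with $\delta=0$, the last term has $L_2$ norm at most $C/\sqrt n\le C\psi_\infty$. ∎

### 6.2 A Family of Panels and an Information Inequality

Call $U,V\in\mathbb R^{n\times d}$ a **design** if two conditions hold. First, each consists of a block $X$ stacked on $-X$, followed by a zero row if $n$ is odd. Second, all their singular values lie in $[\sqrt n/2,2\sqrt n]$.

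**Lemma 7.** *Let $(U,V)$ be a design, and let $b>0$ satisfy $4b\le\mu_d$ and $b\max_{it}|(UV')_{it}|\le1$. For all $\alpha,\beta\in\mathbb R^d$ of norm at most $1/4$, there is a panel satisfying Assumptions 1 and 2 with*

$$L=b\,UV',\qquad x=bV\alpha+\nu\xi,\qquad y=bU\beta+\kappa\eta,\qquad\theta=b\,\alpha'\beta.$$

*All its true weights are at least $1/(2n)$.*

*Proof.* The conditions on $L$ hold because $\|UV'\|\le4n$. Let $g=U(U'U)^{-1}\alpha$, so that $\|g\|\le1/(2\sqrt n)$ and $\|g\|_1\le1/2$. The entries of $g$ come in opposite pairs, so its positive part satisfies

$$U'(2g_+)=\alpha,\qquad\|2g_+\|_1=\|g\|_1,\qquad\|2g_+\|=\sqrt2\|g\|.$$

Since $U'\mathbf 1=0$, the vector $\omega=2g_++(1-\|g\|_1)\mathbf 1/n$ lies in $\Omega$ and has $U'\omega=\alpha$. Construct $\lambda$ from $V$ and $\beta$ in the same way. ∎

The next lemma combines a second-order information inequality [Bhattacharyya, 1946] with an averaging argument for the bias, in the spirit of Brown and Low [1991]. For any estimator define

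$$G=(\nu\kappa)^{-1}\,\mathbb E\big[\hat\theta\,\xi\eta'\mid Y,\zeta\big].$$

**Lemma 8.** *Suppose $\hat\theta$ has root mean squared error at most $b/400$ at every panel of Lemma 7. Then at one of these panels*

$$\mathbb E\operatorname{tr}(V'GU)\ge\frac d{2b},\qquad\mathbb E\|G\|_F^2\le\Big(\frac b{\nu\kappa}\Big)^2. \tag{6.2}$$

*Proof.* Given $(Y,\zeta)$, the products $\xi_t\eta_i$ are orthonormal with mean zero. Bessel's inequality gives the second bound at every panel.

The bias $\mathcal B(\alpha,\beta)=\mathbb E\hat\theta-b\alpha'\beta$ is smooth on the interior of the parameter set. Differentiating the Gaussian likelihood gives

$$\sum_{j=1}^d\partial_{\alpha_j}\partial_{\beta_j}\mathcal B=b^2\,\mathbb E\operatorname{tr}(V'GU)-bd. \tag{6.3}$$

In the coordinates $\alpha=p+q$ and $\beta=p-q$, the left side equals $\frac14(\Delta_p-\Delta_q)\mathcal B$.

Let $\pi$ be the expected occupation measure, normalized to have mass one, of a Brownian motion in $\mathbb R^d$ started at zero and stopped at radius $1/10$. The mean stopping time is $1/(100d)$. By Dynkin's formula, for smooth $f$,

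$$\int\Delta f\,d\pi=200d\,\{\bar f-f(0)\},$$

where $\bar f$ is the average of $f$ over the sphere of radius $1/10$. Apply this in $p$ and in $q$, and use $|\mathcal B|\le b/400$. The average of (6.3) under $\pi\otimes\pi$ is then at most $bd/2$ in absolute value. So the right side of (6.3) is at least $-bd/2$ at some point. ∎

Now suppose $\hat\theta$ is (1.1) with blind weights. Given $(Y,\zeta)$, the pair $(\hat\omega,\xi)$ is independent of $(\hat\lambda,\eta)$. Taking the three terms of (1.1) in turn,

$$G=P+Q-PYQ,\qquad P=\nu^{-1}\mathbb E[\xi\hat\omega'\mid Y,\zeta],\qquad Q=\kappa^{-1}\mathbb E[\hat\lambda\eta'\mid Y,\zeta]. \tag{6.4}$$

This is the step where blindness is essential.

### 6.3 Proof of Theorem 2

We first construct a *grouped design* for any $d\le n/2$. Let $X$ consist of $\lfloor n/(2d)\rfloor$ copies of $\sqrt d\,I_d$, padded with zeros to $\lfloor n/2\rfloor$ rows, and form $U$ from $X$. Let $V=UO$, where $O$ is orthogonal with entries at most $\sqrt{2/d}$ in absolute value, such as the discrete cosine transform. The entries of $UV'$ are at most $\sqrt{2d}$ in absolute value. Since $\mu_d\le d^{-1/2}$, Lemma 7 applies whenever $4b\le\mu_d$.

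Let $\nu=\kappa=1$. For $d\ge n^{2/3}$ the minimum in (4.1) equals $\mu_d$, which is nonincreasing. So for every $K$ the maximum is attained at some $d\le\lceil n^{2/3}\rceil$. Take such a $d$ for $K=\infty$, and set $b=\psi_\infty/4$. Then $b^2\le\sqrt d/(16n)$.

If (6.2) held, we would have

$$\frac d{2b}\le\|UV'\|_F\,\mathbb E\|G\|_F\le4n\sqrt d\,b,$$

that is, $b^2\ge\sqrt d/(8n)$. This is a contradiction, so every estimator has root mean squared error above $b/400$ at some panel of Lemma 7.

Apply this conclusion to $\hat\theta$ truncated to $[-b,b]$. Truncation does not increase the error, and bounds it by $2b$. Hence the error is at least $b/800$ with probability at least $c$. ∎

### 6.4 Proof of Lemma 4

Write $M=PYQ$, $Z=D_1YD_2$, $P_0=\tilde P\Pi_{\mathcal I^c}$ and $Q_0=\Pi_{\mathcal J^c}\tilde Q$. Then

$$\tilde P=P\Pi_{\mathcal I}+P_0,\qquad M=\tilde PZ(\Pi_{\mathcal J}Q+Q_0),$$

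and we have $\|P\Pi_{\mathcal I^c}\|_F\le\|P_0\|_F$ and $\|\Pi_{\mathcal J^c}Q\|_F\le\|Q_0\|_F$.

Let $W=I-\tilde PZ\Pi_{\mathcal J}$. Using $Q-M=G-P$, we obtain two identities:

$$P=G-WQ+\tilde PZQ_0, \tag{6.5}$$

$$WM\Pi_{\mathcal I^c}=\tilde PZS,\qquad\text{where } S=\big[\Pi_{\mathcal J}(G-P)+Q_0\big]\Pi_{\mathcal I^c}. \tag{6.6}$$

Note that $\|S\|_F\le\Gamma$.

For a row vector $u$, put $f=uW$ and $w=u\tilde P$, so that $u=f+wZ\Pi_{\mathcal J}$. Consider those $u$ for which $f$ vanishes on $\mathcal J$. This imposes at most $|\mathcal J|$ linear constraints. By (6.5),

$$w=(uG-fQ+wZQ_0)\Pi_{\mathcal I}+uP_0=fS_1+wS_2,$$

where

$$S_1=G\Pi_{\mathcal I}+P_0-\Pi_{\mathcal J^c}Q\Pi_{\mathcal I},\qquad S_2=Z\big[\Pi_{\mathcal J}(G\Pi_{\mathcal I}+P_0)+Q_0\Pi_{\mathcal I}\big].$$

These satisfy $\|S_1\|_F\le\Gamma$ and $\|S_2\|_F\le z\Gamma$.

At most $4z^2\Gamma^2$ singular values of $S_2$ exceed $1/2$. Require also that $w$ be orthogonal to the corresponding left singular vectors. Then $\|wS_2\|\le\|w\|/2$, and hence

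$$\|w\|\le2\|fS_1\|.$$

In particular, $f=0$ forces $w=0$ and then $u=0$. So $u\mapsto f$ is injective on the constrained subspace. Its image $\mathcal F$ is a subspace of $\mathbb R^{\mathcal J^c}$ of codimension at most $4z^2\Gamma^2$.

Take an orthonormal basis $f_j$ of $\mathcal F$, with associated vectors $w_j$. Then $\sum_j\|w_j\|^2\le4\|S_1\|_F^2\le4\Gamma^2$. By (6.6), $f_jM\Pi_{\mathcal I^c}=w_jZS$. Writing $\Pi_{\mathcal F}$ for the orthogonal projection onto $\mathcal F$, and using $\|XX_1\|_*\le\|X\|_F\|X_1\|_F$, we get

$$\|\Pi_{\mathcal F}M\Pi_{\mathcal I^c}\|_*\le2\Gamma\cdot z\Gamma.$$

The remainder $(\Pi_{\mathcal J^c}-\Pi_{\mathcal F})M\Pi_{\mathcal I^c}$ has rank at most $4z^2\Gamma^2$. Its Frobenius norm is at most $\|\Pi_{\mathcal J^c}(P+Q-G)\Pi_{\mathcal I^c}\|_F\le\Gamma$. So its nuclear norm is at most $2z\Gamma^2$. Adding the two bounds proves the lemma. ∎

### 6.5 Proof of Theorem 3

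We prove two bounds that also allow multiple treated cells. The first concerns penalized weights.

**Lemma 9.** *Let the weights be blind with $\|\hat\omega\|,\|\hat\lambda\|\le A/\sqrt n$, where $A\ge1$. Suppose $d\le n/2$ and*

$$\phi:=\min\{\mu_d,\ \kappa\sqrt{d/n}/A\}\ge n^{-1/2}.$$

*Then for some panel the root mean squared error is at least $c\phi$, and $\mathbb P(|\hat\theta-\theta|\ge c\phi)\ge cA^{-8}$.*

*Proof.* Use the grouped design with $b=\phi/100$. Bessel's inequality and $\kappa\le\nu$ give $\|P\|_F,\|Q\|_F\le g:=A/(\kappa\sqrt n)$. Also $\mathbb E\|Y\|\le4nb+2\sqrt n$. By (6.4),

$$\mathbb E\operatorname{tr}(V'GU)\le8n\sqrt d\,g+4n(4nb+2\sqrt n)g^2.$$

Put $u=nbg/\sqrt d\le1/100$. The right side, multiplied by $b/d$, equals

$$8u+16u^2+\frac{8u^2}{b\sqrt n}<\frac12.$$

So (6.2) fails at every panel of Lemma 7, and the root mean squared error exceeds $b/400$ at one of them.

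In (3.1) we have $\|\hat\alpha\|,\|\hat\beta\|\le2A$ and $|\hat\omega'E\hat\lambda|\le A^2\|E\|/n$. The two middle terms are conditionally normal with standard deviation at most $A/\sqrt n$. Hence $\|\hat\theta-\theta\|_{L_4}\le CA^2b$, and the Paley–Zygmund inequality gives the probability bound. ∎

The second bound assumes only a budget.

**Lemma 10.** *Let $N_1=T_1=m$ and $\log n\le d\le n/100$. All blind weights with budget $K$ satisfy*

$$\mathcal R(\hat\theta)\ge\frac c{\log n}\min\Big\{\mu_d,\ \frac{\sqrt{d/n}}{Km^{3/4}}\Big\}.$$

*Proof.* We may assume $\mu_d>0$.

*Step 1: the design.* Build $U$ and $V$ from two independent standard Gaussian blocks. With probability tending to one they form a design.

There are at most $n^k$ sets of $k$ rows. A union bound therefore shows that, with probability tending to one,

$$\|U_{\mathcal S}\|,\ \|V_{\mathcal S}\|\le C\sqrt{d+k\log n}\qquad\text{for all }k\text{ and all }|\mathcal S|\le k.$$

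Given $U$, the restriction of $k$ rows of $V$'s Gaussian block to the row space of $U_{\mathcal S}$ is a standard Gaussian matrix of size at most $k\times k$. A second union bound gives

$$\|U_{\mathcal S}V_{\mathcal S'}'\|\le C\sqrt{(d+k\log n)\,k\log n}\qquad\text{for all }k\text{ and all }|\mathcal S|,|\mathcal S'|\le k. \tag{6.7}$$

Fix a design with these properties. Taking $k=1$ shows that its rows have norm at most $C\sqrt d$, and that the entries of $UV'$ are at most $C\sqrt{d\log n}$ in absolute value. Set

$$b=\frac{c_0}{\log n}\min\Big\{\mu_d,\ \frac{\sqrt{d/n}}{Km^{3/4}}\Big\}.$$

For a small universal $c_0$, Lemma 7 applies and $b\sqrt d\le1$. Suppose, for a contradiction, that $\mathcal R(\hat\theta)\le b/400$. Fix a panel at which (6.2) holds, and write $g=bm$, so that $\mathbb E\|G\|_F^2\le g^2$.

*Step 2: the budget.* Let $p_i$ be the norm of the $i$-th column of $P$, and $a_i$ a unit vector in its direction. Both are functions of $(Y,\zeta)$, so

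$$\sum_ip_i=\sqrt m\;\mathbb E\Big[\sum_i\hat\omega_i\,a_i'\xi\ \Big|\ Y,\zeta\Big]\le K\sqrt m\;\mathbb E\Big[\max_i|a_i'\xi|\ \Big|\ Y,\zeta\Big]\le\ell,$$

where $\ell=K\sqrt{2m\log(2n)}$. The row norms $q_t$ of $Q$ likewise sum to at most $\ell$.

Let $k=\lceil\ell^2/g^2\rceil$. Since $g\le\ell$, we have $k\le2\ell^2/g^2$. Define

$$\mathcal I=\{i:p_i\ge\ell/k\},\qquad D_1=\operatorname{diag}\big(\min(1,kp_i/\ell)^{1/2}\big),$$

and define $\mathcal J$ and $D_2$ from the $q_t$ in the same way. Both sets have at most $k$ elements, and $\operatorname{tr}D_1^2,\operatorname{tr}D_2^2\le k$.

Write $P=\tilde PD_1$ and $Q=D_2\tilde Q$, leaving zero columns and rows at zero. Then

$$\|\tilde P\Pi_{\mathcal I^c}\|_F^2=\sum_{i\notin\mathcal I}\frac{p_i\ell}k\le\frac{\ell^2}k\le g^2,$$

and the same holds for $\Pi_{\mathcal J^c}\tilde Q$. In the notation of Lemma 4, $\Gamma\le\|G\|_F+2g$.

*Step 3: the norm $z$.* The quantity $\|D_1YD_2\|^2$ is convex in $D_1^2$, and separately in $D_2^2$. The polytope $\{v\in[0,1]^n:\sum_iv_i\le k\}$ has vertices in $\{0,1\}^n$. Hence $z$ is at most the largest norm of a submatrix of $Y$ with at most $k$ rows and $k$ columns.

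By a union bound, all such submatrices of $E$ have norm at most $C\sqrt{k\log n}$ on an event $\mathcal E$ of probability at least $1-n^{-10}$. Combining this with (6.7) and $b\sqrt d\le1$, on $\mathcal E$ we have

$$z\le\bar z:=C\big(\sqrt{k\log n}+bk\log n\big).$$

*Step 4: the trace.* Decompose

$$G=\Pi_{\mathcal J}G+\Pi_{\mathcal J^c}G\,\Pi_{\mathcal I}+\Pi_{\mathcal J^c}(P+Q)\Pi_{\mathcal I^c}-\Pi_{\mathcal J^c}PYQ\,\Pi_{\mathcal I^c},$$

and bound the contribution of each part to $\operatorname{tr}(V'GU)$.

- The first two contribute at most $C\sqrt{nkd}\,\|G\|_F$, because $\|\Pi_{\mathcal J}V\|_F$ and $\|\Pi_{\mathcal I}U\|_F$ are at most $C\sqrt{kd}$.
- The third contributes at most $C\sqrt{nd}\,(\sum_ip_i+\sum_tq_t)\le C\sqrt{nd}\,\ell$. To see this, sum over the columns of $P$ and the rows of $Q$.
- The fourth contributes at most $\|UV'\|\cdot4z\Gamma^2\le16nz\Gamma^2$, by Lemma 4.

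Off $\mathcal E$ we use $|\operatorname{tr}(V'GU)|\le4n\sqrt d\,\|G\|_F$. By Cauchy–Schwarz this contributes at most $4n^{-4}\sqrt d\,g\le d/(4b)$ to the expectation. Therefore (6.2) gives

$$\frac d{4b}\le C\big(\sqrt{nd}\,\ell+n\bar zg^2\big)\le C\Big(\sqrt{nd}\,\ell+ng\ell\sqrt{\log n}+nb\,\ell^2\log n\Big).$$

Multiplying by $b/d$ and substituting for $g$ and $\ell$,

$$\frac14\le C\left(Kb\sqrt{\frac{nm\log n}d}+\frac{nb^2}d\big(Km^{3/2}\log n+K^2m\log^2n\big)\right)\le C(c_0+2c_0^2).$$

This is false for small $c_0$. ∎

To prove Theorem 3, take $\nu=\kappa=1$ and let $d\le\lceil n^{2/3}\rceil$ attain the maximum in (4.1). If $\psi_K=\psi_\infty$, both parts follow from Theorem 2. Otherwise

$$\psi_K=\min\{\mu_d,\ \sqrt{d/n}/K\}>\psi_\infty\ge n^{-1/2}.$$

Part (b) then follows from Lemma 9 with $A=K$. Part (a) follows from Lemma 10 with $m=1$ if $d\ge\log n$. If $d<\log n$, then $\psi_K/\log n\le n^{-1/2}\le\psi_\infty$, and Theorem 2 applies. ∎

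### 6.6 Proof of Theorem 6

(a) By (4.1), $\psi_\infty\le n^{-1/2}+(nN_1T_1)^{-1/4}$. This is $o((N_1T_1)^{-1/2})$, so Theorem 1 applies.

(b) Since $\sqrt{\nu\kappa}\,d^{1/4}\le\max(1,\kappa\sqrt d)$, we have $\psi_1\le\max(n^{-1/2},\chi)$, where

$$\chi=\min\Big\{\sqrt{\frac r{nT_1}},\ (nT_1)^{-1/4}\Big\},\qquad N_1T_1\chi^2=\min\Big\{\frac{rN_1}n,\ \sqrt{\frac{N_1^2T_1}n}\Big\}.$$

If the stated condition holds, then $\psi_1=o((N_1T_1)^{-1/2})$. Theorem 1 gives oracle inference for $\hat\theta_1$, whose weights lie in $\Omega$.

If the condition fails, then $\chi\sqrt{N_1T_1}$ is bounded away from zero along a subsequence, and along it $\chi\sqrt n\to\infty$. Take $d=\min(r,\lceil\sqrt{nT_1}\rceil)$, which is $o(n)$. Lemma 9 applies with $\phi\ge\chi/(2A)$. It shows that the error exceeds a fixed multiple of $(N_1T_1)^{-1/2}$ with probability bounded away from zero.

(c) Apply Lemma 10 with $K=1$, $\mu_d=d^{-1/2}$ and $d=\lceil\sqrt n\,m^{3/4}\rceil$. Since $m=o(\sqrt n)$, this $d$ lies between $\log n$ and $n/100$ for large $n$. ∎
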